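# Near-Optimal Sample Complexity of Nonconvex Decision-Dependent Pricing with Unknown Price Sensitivities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many samples are needed to find an $\varepsilon$-stationary point when the sampling distribution depends on the decision. Hikima and Takeda proved a bound of $O(d^{9/2}\varepsilon^{-6})$, later improved to $O(d^2\varepsilon^{-6})$. The pricing model in their experiments has a property that these methods do not use: its mean demand becomes a gradient field after an unknown rescaling of the coordinates. The same holds for any utility-maximizing buyers who share one vector of price sensitivities.

We determine the sample complexity under this property, up to logarithmic factors. Besides Lipschitz and smoothness conditions, we assume that the demand vector is observed, that the objective is a known function of the decision and the mean demand, that the sensitivities have bounded ratios, and that the demand covariance has bounded norm and trace $O(k)$, where $1\le k\le d$. For small $\varepsilon$ and $d\ge C\log^2(1/\varepsilon)$, the minimax sample complexity is
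$$\tilde\Theta(k\varepsilon^{-6}+d^2\varepsilon^{-4}).$$
The second term disappears if the sensitivities are known. Our method learns the sensitivities from integrals of demand around small random loops. Both lower bounds hold for all adaptive randomized methods, on penalized revenue maximization problems with rational buyers.

## 1. Introduction

The subject of this paper is the problem
$$\text{(P)}\qquad \min_{x\in\mathbb R^d}\ F(x):=\mathbb E_{\xi\sim D(x)}[f(x,\xi)],$$
where $F$ is smooth and possibly nonconvex, $f$ is known, and $D(x)$ is unknown. A sample from $D(x)$ is obtained by deploying $x$. In pricing, $x$ determines the prices of $d$ products and $\xi$ records their sales.

Hikima and Takeda [1] gave two zeroth-order methods that attain $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$ with $O(d^{9/2}\varepsilon^{-6})$ samples. The best bound we know for general smooth $F$ is $O(d^2\varepsilon^{-6})$ [2, 3]. In the experiments of [1], a buyer chooses product $i$ with probability
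$$p_i(x)=\frac{e^{\gamma_i(\theta_i-x_i)}}{a_0+\sum_j e^{\gamma_j(\theta_j-x_j)}},$$
and the product-specific sensitivities $\gamma_i$ are hidden from the methods.

In this model, $(\gamma_ip_i)_{i\le d}$ is a gradient field. If $\gamma$ were known, one perturbation of the prices would therefore estimate the entire gradient of $F$. With $\gamma$ unknown, the benefit is unclear. Indeed, we show that not knowing $\gamma$ can cost $\Omega(d^2\varepsilon^{-4})$ samples, which is the usual cost of estimating one gradient from function values alone.

Our main finding is that, up to logarithms, this cost is paid only once in the whole run. A wrong guess of $\gamma$ matters only when it produces a wrong gradient. In that case we can find a small closed curve around which the rescaled demand has nonzero integral. Each such curve gives a noisy linear equation for $\gamma$, and $\tilde O(d)$ equations suffice for the whole run, even if $\gamma$ is not identifiable.

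Under Assumptions 1–5 below, our contributions are the following.

- We give a method with sample complexity $\tilde O(k\varepsilon^{-6}+d^2\varepsilon^{-4})$, where $k\le d$ measures the total variance of demand (Theorem 1). On this class it improves $d^2\varepsilon^{-6}$ by a factor $\min\{d^2/k,\varepsilon^{-2}\}$, up to logarithms.
- We prove that unknown sensitivities force $\Omega(d^2\varepsilon^{-4})$ samples for every $d\ge2$ (Theorem 2).
- We prove that $\tilde\Omega(k\varepsilon^{-6})$ samples are needed even with known sensitivities, once $d\ge C\log^2(1/\varepsilon)$ (Theorem 3).

The hard instances also satisfy all assumptions of [1]. Hence any guarantee $O(d^a\varepsilon^{-b})$ in that setting must have $a\ge2$ and $b\ge6$, even for rational buyers whose purchases are fully observed.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\odot$ for the coordinatewise product, and $\|z\|_A^2=z^\top Az$. The all-ones vector is $\mathbf 1$, and $\bar{\mathbf 1}=\mathbf 1/\sqrt d$. A tilde hides powers of logarithms of $d$, $1/\varepsilon$ and inverse failure probabilities.

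## 2. Related Work

### 2.1 Zeroth-order Methods

The rate $O(d^2\varepsilon^{-6})$ is attained by averaging over directions [2] and by tracking the unknown part of the gradient [3]. With a Lipschitz Hessian, which we do not assume, the rate improves to $O(d^2\varepsilon^{-9/2})$ [4]. In all these bounds, $d^2$ multiplies the leading power of $1/\varepsilon$.

### 2.2 Other Methods and Lower Bounds

**Models of the response.** Parametric models of $D$ are used in [5]. Roth, Ullman and Wu [6] optimize prices from the purchases of a rational buyer, under conditions that make profit concave in the bundle. Our class is nonparametric and has no such concavity.

**Symmetric Jacobians.** The gradient structure of demand is classical [7]. Replacing a transposed Jacobian by a forward perturbation is also a known idea [8], and it underlies fully first-order bilevel methods [9]. Our estimator for *known* $\gamma$ is an instance of it. What is new is the treatment of unknown $\gamma$. The loop test is a nonlinear, noisy relative of the matrix symmetry test in [10]. It uses the Maurey–Pisier rotation [11], Levin's allocation of effort across scales [12], and the online Newton step [13].

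**Lower bounds.** Theorem 2 uses Assouad's method, as in lower bounds for noisy convex optimization [14]. Theorem 3 builds on the hidden chains of [15, 16]. Recursive hard functions in low dimension appear in [17], for exact oracles. The closest results are the $\Omega(\varepsilon^{-6})$ bounds for stochastic bilevel optimization [18, 19], which also make the next link of a chain weakly visible. They concern different oracles and high-dimensional chains. Our construction works in polylogarithmic dimension with additive noise, and it gives the factor $k$.

## 3. Preliminaries

### 3.1 Problem Definition

We consider (P) with $\xi\in\mathbb R^d$. Let $p(x)$ and $\Sigma(x)$ be the mean and covariance of $D(x)$. A method repeatedly chooses any $x$, using its past observations and its own randomness, and observes a fresh sample $\xi(x)\sim D(x)$. It knows $f$, and also $\Phi$ and the constants introduced below.

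Let $N^*(d,k,\varepsilon)$ be the least $N$ for which some method, using at most $N$ samples, attains $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$ on every instance satisfying the following assumptions.

### 3.2 Assumptions

Fix $\sigma,\alpha,L,H,\Delta>0$ and $\kappa>1$. Hidden constants may depend on these, but not on $d$, $k\in[1,d]$ or $\varepsilon\in(0,1/2]$.

**Assumption 1.** $\Sigma(x)\preceq\sigma^2I$ and $\operatorname{tr}\Sigma(x)\le k\sigma^2$ for all $x$.

**Assumption 2.** The Wasserstein-1 distance between $D(x)$ and $D(x')$ is at most $\alpha\|x-x'\|$, and $p$ is continuously differentiable. In particular, its Jacobian satisfies $\|p'(x)\|\le\alpha$.

**Assumption 3.** $F(x)=\Phi(x,p(x))$ for a known $L$-smooth function $\Phi$ on $\mathbb R^{2d}$ with $\|\nabla_x\Phi\|\le1$ and $\|\nabla_p\Phi\|\le1$.

**Assumption 4.** $F$ is $H$-smooth and $F(0)-\inf F\le\Delta$.

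**Assumption 5.** There are an unknown $\gamma\in[1,\kappa]^d$ and an unknown function $\Psi$ such that $\gamma\odot p=\nabla\Psi$.

Assumptions 2 and 4 essentially match those of [1]. Assumptions 1 and 3 replace their counterparts by conditions on the demand vector. Assumption 5 is the main additional restriction.

To interpret it, let a buyer choose $\xi$ from a compact set to maximize $U(\xi)-\sum_i\gamma_ix_i\xi_i$, where the law of the random utility $U$ does not depend on $x$. The expected maximum is convex in $x$ and has the subgradient $-\gamma\odot p(x)$. If $p$ is continuous, this is its gradient, so Assumption 5 holds. By the chain rule, it also holds when $x$ consists of log-prices and $\xi$ of the revenues from each product.

The form $\Phi(x,p(x))$ covers losses that are affine in $\xi$. It also covers the piecewise linear costs of [1], since the expectation of any function of a multinomial vector is a known polynomial in its mean.

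### 3.3 Robust Mean Estimation

**Lemma 1** (geometric median of means [20]). Let $X$ be a random vector with $\mathbb E\|X-\mathbb EX\|^2\le V$, and let $t>0$ and $\delta'\le1/2$. From $O((1+V/t^2)\log(1/\delta'))$ independent copies, one can compute a vector that is within $t$ of $\mathbb EX$ with probability at least $1-\delta'$.

Below, "estimate within $t$" refers to this procedure with fresh samples. We call the estimate *accurate* if its error is at most $t$.

## 4. Proposed Method with Unknown Sensitivities

Put
$$\eta=\frac{\varepsilon}{11},\qquad \mu=\frac{\eta}{3(H+L(1+\alpha)^2)},\qquad \zeta=\frac{\mu\eta}{8\sqrt d}.$$
Assumptions 1–5 are in force throughout this section. All proofs are in the appendix.

### 4.1 Gradient Estimator

Fix an iterate $x$, an estimate $\hat p$ of $p(x)$, and a guess $\lambda\in[1,\kappa]^d$ of $\gamma$. Let $a=\nabla_x\Phi(x,\hat p)$, $r=\nabla_p\Phi(x,\hat p)$ and $v_i=r_i/\lambda_i$, so that $\|v\|\le1$. Define
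$$\ell(y)=\langle a,y\rangle+\langle r,p(y)\rangle,\qquad \bar\ell(y)=\int_0^1\ell(y+t\mu v)\,dt,$$
$$g(y)=a+\lambda\odot\frac{p(y+\mu v)-p(y)}{\mu},\qquad e=g-\nabla\bar\ell .$$
Thus $g$ is the gradient predicted by the guess $\lambda$, and $e$ is its error.

Let $(u,u')$ be uniform on the unit sphere of $\mathbb R^d\times\mathbb R^d$. The weight $2\|u'\|^2$ has mean one. Set
$$\bar g=\mathbb E[2\|u'\|^2g(x+\mu u)],\qquad \bar e=\mathbb E[2\|u'\|^2e(x+\mu u)].$$
Our gradient estimator is
$$a+2\|u'\|^2\,\lambda\odot\frac{\xi(x+\mu u+\mu v)-\xi(x+\mu u)}{\mu}.\tag{1}$$

**Lemma 2.** The estimator (1) has mean $\bar g$ and total variance $O(k\varepsilon^{-2})$. We have $\|e\|\le2\kappa\alpha$ everywhere, and $e\equiv0$ if $\lambda=\gamma$. If $\|\hat p-p(x)\|\le\mu$, then
$$\sup_{\|y-x\|\le2\mu}\|\nabla\ell(y)-\nabla F(x)\|\le\eta,\qquad \|\bar g-\bar e-\nabla F(x)\|\le\eta.\tag{2}$$

### 4.2 Setting of the Sensitivity Parameter $\lambda$

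A pair $(u,u')$ defines an arc $y_\theta=x+\mu(u\cos\theta+u'\sin\theta)$, $0\le\theta\le\pi/2$. The arc, its translate by $\mu v$, and the two connecting segments form a *loop*. Define
$$c=\frac1\mu\int_0^{\pi/2}\dot y_\theta\odot\big[p(y_\theta+\mu v)-p(y_\theta)\big]d\theta-\int_0^1v\odot\big[p(y_{\pi/2}+t\mu v)-p(y_0+t\mu v)\big]dt,$$
and let $Z=\langle c,\lambda\rangle$. An unbiased estimator $\hat c$ of $c$ needs four samples: draw $\theta$ and $t$ uniformly, replace each value of $p$ by a sample, and multiply each integrand by the length of its interval.

**Lemma 3.** Every loop satisfies $\langle c,\gamma\rangle=0$ and $|Z|\le\pi\kappa\alpha\mu$. For a random loop,
$$\mathbb EZ^2\ge\frac{\mu^2\|\bar e\|^2}{2d}.$$
There is a constant $V$ such that, for every loop, $\mathbb E\|\hat c\|^2\le V$, and $\mathbb E\langle\hat c,z\rangle^2\le V$ whenever $\|z\|_\infty\le\kappa$.

So an error in the gradient yields an equation that $\gamma$ satisfies and $\lambda$ violates. The violation may be concentrated on rare loops, so we search at several scales. Let $\zeta_j=2^j\zeta$, and let $J$ be the least positive integer with $4\zeta_J\ge\pi\kappa\alpha\mu$.

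**Loop search.** For each $j=0,\dots,J-1$, draw $\lceil4^{j+1}J\log(1/\delta')\rceil$ loops and estimate each $Z$ within $\zeta_j$. Accept the first loop whose estimate satisfies $|\hat Z|\ge3\zeta_j$. If there is one, average $\lceil V/\zeta^2\rceil$ fresh copies of its $\hat c$, divide by $\hat Z$, and call the result $b$.

**Lemma 4.** The search uses $\tilde O(d\varepsilon^{-4})$ samples. If $\|\bar e\|>\eta$, the probability that all its estimates are accurate and no loop is accepted is at most $\delta'$. If a loop is accepted with an accurate estimate, then, conditionally on everything before the final batch,
$$\mathbb E(\langle b,\lambda-\gamma\rangle-1)^2\le\tfrac14,\qquad \mathbb E\|b\|^2\le V/\zeta^2.\tag{3}$$

Given $b$, we update a matrix $A$ and then the guess:
$$A\leftarrow A+bb^\top,\qquad \lambda\leftarrow\operatorname*{argmin}_{z\in[1,\kappa]^d}\|z-(\lambda-A^{-1}b)\|_A.\tag{4}$$
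Let $M$ be the least positive integer with $M\ge2d(\kappa^2+\log(1+4MV/\zeta^2))$. Then $M=\tilde O(d)$.

**Lemma 5.** Start from $A=I$ and any $\lambda\in[1,\kappa]^d$. Consider an adaptively stopped sequence of updates (4), each satisfying (3) conditionally on the past. The probability that it reaches $M$ updates is at most $3/4$.

### 4.3 Proposed Method and Theoretical Results

For $\delta\le1/2$, let $K=\lceil4\log(2/\delta)\rceil$ and $T=\lfloor2\Delta/(\mu\eta)\rfloor+MK$. Let $\delta'=(\delta\varepsilon/d)^C$ for a sufficiently large constant $C$.

**Algorithm 1.** Start with $x=0$, $\lambda=\mathbf 1$ and $A=I$. Repeat the following at most $T$ times, and then return $x$.

1. Estimate $p(x)$ within $\mu$, and form $a$, $r$ and $v$.
2. Using (1), estimate $\bar g$ within $\eta$ by $\hat g$. Choose a unit vector $z$ with $\langle\hat g,z\rangle=\|\hat g\|$.
3. Estimate $(\ell(x)-\ell(x-\mu z))/\mu$ within $\eta$. If the estimate is at least $3\eta$, set $x\leftarrow x-\mu z$ and begin the next round.
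4. Run the loop search. If it accepts no loop, return $x$.
5. Apply (4). After every $M$ updates, reset $A=I$. After $MK$ updates, return $x$.

**Theorem 1.** Under Assumptions 1–5, Algorithm 1 uses $\tilde O(k\varepsilon^{-6}+d^2\varepsilon^{-4})$ samples. Its output satisfies $\|\nabla F(\hat x)\|\le\varepsilon$ with probability at least $1-\delta$. If $\gamma$ is known, $O(k\varepsilon^{-6}\log(1/(\varepsilon\delta)))$ samples suffice.

Since $\|\nabla F\|\le1+\alpha$, running the method with accuracy $\varepsilon/2$ and $\delta=\varepsilon^2/(2(1+\alpha)^2)$ gives $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$.

**Remark 1.** The revenue $\langle x,\xi\rangle$ in raw prices violates the global Lipschitz bounds, both here and in [1]. Of the two gradient bounds in Assumption 3, the proof of Theorem 1 uses only the one on $\nabla_p\Phi(x,\cdot)$, and only where $F(x)\le F(0)$. It therefore applies to raw prices, after rescaling $F$, when this sublevel set is bounded. As in [1], the problem constants are treated as independent of $d$.

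## 5. Lower Bounds

### 5.1 Pricing Instances

Let $\Gamma=\operatorname{diag}(\gamma)$. Our instances have the form
$$f(x,\xi)=\beta\rho^2h(x/\rho)-\langle\bar{\mathbf 1},\xi\rangle,\qquad \xi(x)=B\mathbf 1-\beta\rho^2\,\Gamma^{-1}\nabla\psi(x/\rho)+\omega.\tag{5}$$
Here $h$ is a known convex penalty, $\psi$ has a bounded gradient, and $\omega$ is centered noise whose law does not depend on $x$. Up to an additive constant,
$$F(x)=\beta\rho^2F_0(x/\rho),\qquad F_0=h+\langle\bar{\mathbf 1},\Gamma^{-1}\nabla\psi\rangle.$$
Assumption 5 holds with $\Psi(x)=B\langle\gamma,x\rangle-\beta\rho^3\psi(x/\rho)$. Assumptions 2–4 hold if
$$\begin{gathered}\beta\rho\|\nabla^2\psi\|\le\alpha,\qquad \beta\rho\|\nabla h\|\le1,\qquad \beta\operatorname{Lip}(\nabla h)\le L,\\ \beta\operatorname{Lip}(\nabla F_0)\le H,\qquad \beta\rho^2(F_0(0)-\inf F_0)\le\Delta.\end{gathered}\tag{6}$$
Then $f$ is 1-Lipschitz in each argument, and Assumption 1 gives $\operatorname{Var}f(x,\xi)\le\sigma^2$. So the assumptions of [1] hold as well.

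These instances describe actual buyers of divisible goods.

**Lemma 6.** Suppose that (6) holds, $\|\omega\|\le R$, and $B>\alpha+R+\beta\rho^2\sup\|\nabla\psi\|$. For each $\omega$ there is a concave nondecreasing utility $U_\omega:\mathbb R^d\to[-\infty,\infty)$ with the following property. At prices $P_i=e^{x_i}$, the function $U_\omega(q)-\sum_i\gamma_iP_iq_i$ has a unique maximizer $q$, which is positive and satisfies $P_iq_i=\xi_i(x)$.

Thus (5) is penalized revenue maximization in log-prices. We prove the lower bounds with Gaussian noise, obtaining $\mathbb E\|\nabla F(\hat x)\|^2\ge2\varepsilon^2$. Replacing $\omega$ by zero when $\|\omega\|>R$ keeps it centered and preserves Assumption 1. For large $R$, this changes the expectation by less than $\varepsilon^2$, because the sample budget and $\|\nabla F\|$ are bounded. No assumption restricts $B$. Both lower bounds therefore apply to the buyers of Lemma 6.

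### 5.2 Lower Bound for Unknown Sensitivities

**Theorem 2.** For all sufficiently small $\varepsilon$, all $d\ge2$ and all $k\in[1,d]$,
$$N^*(d,k,\varepsilon)=\Omega(d^2\varepsilon^{-4}).$$

In the construction, half of the products have hidden sensitivities. Their own sales do not depend on these sensitivities, which affect only one noisy aggregate of the other half.

### 5.3 Lower Bound for Known Sensitivities

Now let $\gamma=\mathbf 1$. We force the method to solve $2^m$ estimation problems in order, while using only $2m+1$ blocks of coordinates.

**Coordinates.** Let $t=\langle\bar{\mathbf 1},x\rangle$. In $\bar{\mathbf 1}^\perp$, choose $2m+1$ orthogonal blocks of dimension $n=\lfloor(d-1)/(2m+1)\rfloor$. There is an *exit block* for each level $0,\dots,m$ and a *switch block* for each level $1,\dots,m$. Let $w_j=2^{j/2}$.

Fix smooth functions $\chi,S_1,S_2$ with values in $[0,1]$. The function $\chi$ equals 1 on $[0,2]$ and 0 on $[3,\infty)$. The function $S_i$ is nondecreasing, equals 0 on $(-\infty,i/5]$, and equals 1 on $[(i+1)/5,\infty)$.

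A *key* is a unit vector $u$ in a block. If the block has level $j$, and $y$ is the component of $x$ in it, the *feature* of the key is
$$\langle u,y/w_j\rangle\,\chi(\|y\|/w_j)\in[-3,3].$$

**Recursion.** Take a complete binary tree of height $m$. Each node $\nu$ of height $j$ has a key in the exit block of level $j$, with feature $o_\nu$. If $j\ge1$, it has children $\nu0,\nu1$, and it also has a key in the switch block of level $j$, with feature $s_\nu$.

At a leaf, set $G_\nu=0$ and $Q_\nu=-(o_\nu+3)$. Let $a_j=21j2^j$ and $b_j=a_{j-1}+6\cdot2^j+6$. At height $j\ge1$, put $\vartheta_\nu=S_2(s_\nu)$ and
$$\begin{aligned}
Q_\nu={}&(1-\vartheta_\nu)Q_{\nu0}+\vartheta_\nu Q_{\nu1},\\
G_\nu={}&(1-\vartheta_\nu)\big[G_{\nu0}-2^jS_2(o_{\nu0})(s_\nu+3)\big]\\
&+\vartheta_\nu\big[G_{\nu1}-2^jS_2(o_{\nu1})(o_\nu+3)-b_j\big]-2^jS_1(s_\nu)(s_\nu+3).
\end{aligned}\tag{7}$$
Finishing the first child exposes the switch key. Turning the switch hands the lower blocks to the second child. Finishing that child exposes the exit key.

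Write $G,Q,o$ for the functions and exit feature at the root. Let $\phi$ be the convex radial function with $\phi(0)=0$ and radial derivative $\min\{(\|y\|-1)_+,1\}$. It is 1-Lipschitz and 1-smooth. With $\tau(t)=t\chi(|t|/w_m)$ and a large absolute constant $C_1$, define
$$\psi=\tau(t)G+Q\sin t,\qquad h=C_1m\Big[\phi(2t)+w_m^2\phi(t/w_m)+\sum_{\text{blocks}}w_j^2\phi(y/w_j)\Big].$$
Then $F_0=h+\tau'(t)G+Q\cos t$. The constants in the next three lemmas are absolute.

**Lemma 7.** For every choice of keys, $F_0$ and $h$ are $O(m^2)$-smooth, and $F_0(0)-\inf F_0=O(m2^m)$. Both $\|\nabla h\|$ and $\|\nabla^2\psi\|$ are $O(m^2w_m)$, and $\|\nabla\psi\|=O(m2^m)$.

**Lemma 8.** If $o(x)<3/5$, then $\|\nabla F_0(x)\|\ge2/5$.

Order the keys recursively: first those in the subtree of $\nu0$, then the switch key of $\nu$, then those in the subtree of $\nu1$, and last the exit key of $\nu$. Say that $x$ *hits* a key if its feature is at least $1/5$. Let $\psi^{(i)}$ be obtained from $\psi$ by replacing all features of index at least $i$ by zero.

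**Lemma 9.** Let $i$ be the index of a leaf's key. If $x$ hits no key of index at least $i$, then $\|\nabla\psi(x)-\nabla\psi^{(i)}(x)\|\le C_2$. If also $i>1$ and $x$ does not hit key $i-1$, the two gradients are equal.

**Theorem 3.** There is a constant $C$ such that, for all sufficiently small $\varepsilon$, all $d\ge C\log^2(1/\varepsilon)$ and all $k\in[1,d]$,
$$N^*(d,k,\varepsilon)=\Omega\big(k\varepsilon^{-6}/\log^9(1/\varepsilon)\big).$$
The bound holds even if the method is told that $\gamma=\mathbf 1$.

Together, Theorems 1–3 give the following.

**Corollary 1.** Under Assumptions 1–5 and in the range of Theorem 3,
$$N^*(d,k,\varepsilon)=\tilde\Theta(k\varepsilon^{-6}+d^2\varepsilon^{-4}).$$
If $\gamma$ is given to the method, the minimax sample complexity is $\tilde\Theta(k\varepsilon^{-6})$.

**Remark 2.** Up to logarithms, unknown sensitivities are therefore free when $d\le\sqrt k/\varepsilon$. Above this threshold they determine the whole cost.

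## 6. Conclusion

For demand that is a gradient field up to unknown product-specific sensitivities, we reduced the bound $d^2\varepsilon^{-6}$ to $\tilde O(k\varepsilon^{-6}+d^2\varepsilon^{-4})$ and showed that both terms are necessary up to logarithms. We have not settled the logarithmic factors, or dimensions below $\log^2(1/\varepsilon)$. Narrower classes, such as unit-demand buyers, may admit better rates.

The method relies on the sensitivities being shared by all buyers. Consider two buyers of the form (5), with pairs $(\psi,\mathbf 1)$ and $(-\psi,(2,1,\dots,1))$. Their total mean spending varies only in the first coordinate, through $\partial_1\psi$, so the seller again faces a scalar black box. It would be interesting to determine the complexity when sensitivities vary only slightly across buyers.

## References

[1] Y. Hikima and A. Takeda. Zeroth-order methods for nonconvex stochastic problems with decision-dependent distributions. arXiv:2412.20330, 2024.

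[2] Y. Hikima and A. Takeda. Zeroth-order gradient estimators under decision-dependent noise. arXiv:2510.24929, 2025.

[3] E. M. Chayti, A. Mirrokni and M. Jaggi. Partially informed stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871, 2026.

[4] C. Liu, Z. Wan, H. Ye and J. C. S. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549, 2026.

[5] J. Miller, J. Perdomo and T. Zrnic. Outside the echo chamber: optimizing the performative risk. ICML, 2021.

[6] A. Roth, J. Ullman and Z. S. Wu. Watch and learn: optimizing from revealed preferences feedback. STOC, 2016.

[7] D. McFadden. Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*, 1981.

[8] J. Domke. Implicit differentiation by perturbation. NeurIPS, 2010.

[9] J. Kwon, D. Kwon, S. Wright and R. Nowak. A fully first-order method for stochastic bilevel optimization. ICML, 2023.

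[10] X. Sun, D. Woodruff, G. Yang and J. Zhang. Querying a matrix through matrix-vector products. arXiv:1906.05736, 2019.

[11] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, 1986.

[12] O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

[13] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[14] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.

[15] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[16] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[17] H. Zhou, C. Liu and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

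[18] J. Kwon, D. Kwon and H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. ICML, 2024.

[19] Z. Gu, Q. Wu and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.

[20] S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.

[21] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

## A. Proofs

### A.1 Technical Lemmas

**Lemma A.1** [21, Lemma 2.2]. If $u$ is uniform on the unit sphere of $\mathbb R^n$, $\|y\|\le1$ and $0<s<1$, then $\Pr(\langle u,y\rangle\ge s)\le e^{-ns^2/2}$.

**Lemma A.2.** Run an adaptive method against two oracles with the same additive Gaussian noise, of covariance $\varsigma^2I$ on a subspace and zero on its complement. Suppose that their means differ only in $N$ specified rounds, and there by vectors in that subspace of norm at most $s$. Then the transcript laws satisfy
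$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\frac{s\sqrt N}{2\varsigma},\qquad \mathbb E_{\mathbb Q}\Big[\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\Big]\le e^{Ns^2/\varsigma^2}.$$

*Proof.* Given the past, each such round has relative entropy at most $s^2/(2\varsigma^2)$, and its likelihood ratio has second moment at most $e^{s^2/\varsigma^2}$. The chain rule and Pinsker's inequality give the first bound. Iterated conditioning gives the second. ∎

### A.2 Proof of Lemma 2

The mean is immediate. The difference of the two samples in (1) has second moment at most $2k\sigma^2+\alpha^2\mu^2$, which gives the variance. The bounds $\|g-a\|\le\kappa\alpha$ and $\|\nabla\bar\ell-a\|\le\alpha$ give $\|e\|\le2\kappa\alpha$.

If $\lambda=\gamma$, then $\langle r,p\rangle=\langle v,\nabla\Psi\rangle$. Hence
$$\bar\ell(y)=\langle a,y+\mu v/2\rangle+\frac{\Psi(y+\mu v)-\Psi(y)}{\mu},$$
whose gradient is $g(y)$.

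For $\|y-x\|\le2\mu$, the points $(x,\hat p)$ and $(y,p(y))$ are within $3(1+\alpha)\mu$ of each other. Comparing $\nabla\ell(y)=a+p'(y)^\top r$ with the chain rule for $F$ gives
$$\|\nabla\ell(y)-\nabla F(y)\|\le3L(1+\alpha)^2\mu.$$
Adding $\|\nabla F(y)-\nabla F(x)\|\le2H\mu$ proves the first part of (2). The second part follows because $\bar g-\bar e$ is an average of $\nabla\ell$ over points of this ball. ∎

### A.3 Proof of Lemma 3

The inner product of $\gamma$ with either of the two terms defining $c$ equals
$$\frac{\Psi(y_{\pi/2}+\mu v)-\Psi(y_0+\mu v)-\Psi(y_{\pi/2})+\Psi(y_0)}{\mu}.$$
So $\langle c,\gamma\rangle=0$. Since $\lambda\odot v=r$,
$$Z=\int_0^{\pi/2}\langle g(y_\theta),\dot y_\theta\rangle\,d\theta-\bar\ell(y_{\pi/2})+\bar\ell(y_0)=\int_0^{\pi/2}\langle e(y_\theta),\dot y_\theta\rangle\,d\theta.$$
As $\|\dot y_\theta\|\le\mu$, this gives $|Z|\le\pi\kappa\alpha\mu$.

Fix $\theta$, and let $w=u\cos\theta+u'\sin\theta$ and $w'=-u\sin\theta+u'\cos\theta$. The pair $(w,w')$ has the law of $(u,u')$. Given $w$, the vector $w'$ is centered with covariance $\|w'\|^2I/d$. Since $u'=w\sin\theta+w'\cos\theta$,
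$$\mathbb E\big[\langle e(x+\mu w),\mu w'\rangle\,u'\big]=\frac{\mu\cos\theta}{2d}\,\bar e.$$
Integrating over $\theta$ gives $\mathbb E[Zu']=\mu\bar e/(2d)$. Every unit vector $z$ has $\mathbb E\langle u',z\rangle^2=1/(2d)$, so the Cauchy–Schwarz inequality gives the bound on $\mathbb EZ^2$.

Finally, $\hat c$ is a sum of two terms $q\odot(\xi(y)-\xi(y'))$ with $\|q\|\le\pi/2$ and $\|y-y'\|\le2\mu$. The second-moment matrix of $\xi(y)-\xi(y')$ has norm at most $2\sigma^2+4\alpha^2\mu^2$. Together with $\|q\odot z\|\le\kappa\|q\|$, this gives both remaining bounds. ∎

### A.4 Proof of Lemma 4

We have $4^J=O(d\varepsilon^{-2})$. By Lemmas 1 and 3, the number of samples is
$$\tilde O\Big(\zeta^{-2}+\sum_{j<J}4^j(1+\zeta_j^{-2})\Big)=\tilde O(d\varepsilon^{-4}).$$

If $\|\bar e\|>\eta$, then $\mathbb EZ^2\ge32\zeta^2$. Since $|Z|\le4\zeta_J$,
$$Z^2\le16\zeta^2+\sum_{j<J}64\zeta_j^2\,\mathbb 1\{|Z|\ge4\zeta_j\}.$$
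Hence $\Pr(|Z|\ge4\zeta_j)\ge4^{-j-1}/J$ for some $j$. With probability at least $1-\delta'$, such a loop is drawn at level $j$. An accurate estimate for it meets the acceptance threshold.

For an accepted loop with an accurate estimate, $|\hat Z|\ge3\zeta$ and $|Z/\hat Z-1|\le1/3$. By Lemma 3, $\langle b,\lambda-\gamma\rangle$ has mean $Z/\hat Z$ and variance at most $\zeta^2/\hat Z^2\le1/9$. Its mean squared distance from 1 is thus at most $2/9$. Also $\mathbb E\|b\|^2\le V/\hat Z^2$. ∎

### A.5 Proof of Lemma 5

Consider one update from $(A,\lambda)$ to $(A_+,\lambda_+)$, and let $s=\langle b,\lambda-\gamma\rangle$. The projection does not increase the $A_+$-distance to $\gamma$, so
$$\|\lambda_+-\gamma\|_{A_+}^2\le\|\lambda-\gamma\|_A^2+(s-1)^2-1+b^\top A_+^{-1}b.$$
Moreover, $b^\top A_+^{-1}b=1-\det A/\det A_+\le\log(\det A_+/\det A)$. If $M$ updates occur, summing gives
$$M\le\kappa^2d+\sum_i(s_i-1)^2+d\log\Big(1+\sum_i\|b_i\|^2\Big).$$
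By the choice of $M$, either $\sum_i(s_i-1)^2\ge M/2$ or $\sum_i\|b_i\|^2>4MV/\zeta^2$.

Set the terms for updates that do not occur to zero. By (3) and Markov's inequality, the two events have probability at most $1/2$ and $1/4$. ∎

### A.6 Proof of Theorem 1

Steps 1–3 use $\tilde O(k\varepsilon^{-2})$, $\tilde O(k\varepsilon^{-4})$ and $\tilde O(\varepsilon^{-4})$ samples, respectively. There are at most $T=\tilde O(\varepsilon^{-2}+d)$ rounds and at most $MK=\tilde O(d)$ searches. Lemma 4 and $k\le d$ give the sample bound on every run.

Call it a *failure* if an estimate is inaccurate, or if a search accepts no loop although $\|\bar e\|>\eta$. The number of estimates and searches is at most $\operatorname{poly}(d,1/\varepsilon,\log(1/\delta))\cdot\log(1/\delta')$. By the choice of $\delta'$, a failure occurs with probability at most $\delta/2$. For the analysis, stop the run at the first failure.

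By (2), the estimate in Step 3 is within $2\eta$ of $\langle\nabla F(x),z\rangle$. An accepted step thus has $\langle\nabla F(x),z\rangle\ge\eta$, and it decreases $F$ by at least $\mu\eta-H\mu^2/2\ge\mu\eta/2$. So at most $2\Delta/(\mu\eta)$ steps are accepted.

At a rejected step,
$$5\eta>\langle\nabla F(x),z\rangle\ge\|\nabla F(x)\|-2\|\hat g-\nabla F(x)\|\ge\|\nabla F(x)\|-4\eta-2\|\bar e\|.\tag{8}$$
A return in Step 4 without failure has $\|\bar e\|\le\eta$, and hence $\|\nabla F(x)\|\le11\eta=\varepsilon$.

Every update in the stopped run satisfies (3). Applying Lemma 5 after each reset, the probability of reaching $MK$ updates is at most $(3/4)^K\le\delta/2$. If neither this nor a failure occurs, the method returns in Step 4 within $T$ rounds.

If $\gamma$ is known, set $\lambda=\gamma$ and return at the first rejected step. Then $\bar e=0$ in (8). Only $O(\varepsilon^{-2})$ estimates are needed, so $\delta'=\Theta(\delta\varepsilon^2)$ suffices. ∎

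### A.7 Proof of Lemma 6

For $P>0$ and $x=\log P$, let
$$W(P)=\beta\rho^3\psi(x/\rho)-\sum_i\gamma_i(B+\omega_i)x_i.$$
Then $\partial W/\partial P_i=-\gamma_i\xi_i/P_i$, and
$$\operatorname{diag}(P)\,\nabla^2W\,\operatorname{diag}(P)=\beta\rho\nabla^2\psi(x/\rho)+\operatorname{diag}(\gamma\odot\xi).$$
Every $\xi_i$ exceeds $\alpha$, so $W$ is convex by (6).

The function $U_\omega(q)=\inf_{P'>0}\{W(P')+\langle\Gamma P',q\rangle\}$ is concave and nondecreasing. It satisfies $U_\omega(q)-\langle\Gamma P,q\rangle\le W(P)$. Equality holds exactly when $\nabla W(P)=-\Gamma q$, that is, when $q_i=\xi_i/P_i$ for all $i$. ∎

### A.8 Proof of Theorem 2

**The instances.** Let $n=\lfloor d/2\rfloor$. Choose $\gamma_1,\dots,\gamma_n$ independently and uniformly from $\{1,\kappa\}$, and set the other sensitivities to 1. Let $\mathbf e_i$ be the standard basis vectors and $\mathbf e_0=(d-n)^{-1/2}\sum_{i>n}\mathbf e_i$. Write $t=\langle\mathbf e_0,x\rangle$ and $z_i=\sqrt n\,x_i$ for $i\le n$. In (5), take $\omega\sim\mathcal N(0,\sigma^2\mathbf e_0\mathbf e_0^\top)$ and
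$$\psi=\frac{\sin t}{n}\sum_{i\le n}\gamma_i\sin z_i,\qquad h=5\kappa\Big[\sqrt{1+t^2}+\frac1n\sum_{i\le n}\sqrt{1+z_i^2}\Big].$$
Assumption 1 holds with $k=1$. We have
$$\Gamma^{-1}\nabla\psi=\Big(\frac{\cos t}{n}\sum_{i\le n}\gamma_i\sin z_i\Big)\mathbf e_0+\frac{\sin t}{\sqrt n}\sum_{i\le n}(\cos z_i)\,\mathbf e_i.\tag{9}$$
With $c_0=\sqrt{1-n/d}\ge1/\sqrt2$ and $c_1=\sqrt{n/d}$,
$$F_0=h+\frac1n\sum_{i\le n}\big(c_0\gamma_i\cos t\sin z_i+c_1\sin t\cos z_i\big).$$

Each of $\psi,h,F_0$ is an average of functions of $(t,z_i)$ with bounded first and second derivatives. A unit direction $y$ satisfies
$$\frac1n\sum_{i\le n}\big(\langle\mathbf e_0,y\rangle^2+ny_i^2\big)\le1.$$
So their gradients and Hessians are $O(1)$, uniformly in $d$. Also $F_0(0)-\inf F_0=O(1)$. Hence (6) holds for a small constant $\beta$ and all $\rho\le1$.

**Separation.** Note that $5\kappa/\sqrt2\ge\kappa+2$. If $|t|\ge1$, the derivative of $F_0$ along $\mathbf e_0$ therefore has magnitude at least 1. For $i\le n$,
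$$\sqrt n\,\partial_iF_0=\frac{5\kappa z_i}{\sqrt{1+z_i^2}}+c_0\gamma_i\cos t\cos z_i-c_1\sin t\sin z_i.$$
This depends on $\gamma$ only through $\gamma_i$, and its magnitude is at least 1 if $|z_i|\ge1$. If $|t|,|z_i|<1$, its two possible values differ by at least $(\kappa-1)/5$, because $c_0\cos^21\ge1/5$.

Define $\Lambda_i(x,\gamma_i)=1$ if $|t|\ge1$, and $\Lambda_i(x,\gamma_i)=n(\partial_iF_0)^2$ otherwise. For every $x$,
$$\|\nabla F_0(x)\|^2\ge\frac1n\sum_{i\le n}\Lambda_i(x,\gamma_i),\qquad \Lambda_i(x,1)+\Lambda_i(x,\kappa)\ge c_\kappa:=\min\Big\{2,\frac{(\kappa-1)^2}{50}\Big\}.$$

**Information.** By (9), changing one $\gamma_i$ shifts the mean observation along $\mathbf e_0$ by at most $\kappa\beta\rho^2/n$, whatever the query. Suppose that the method uses
$$N\le\frac{\sigma^2n^2}{(\kappa\beta\rho^2)^2}$$
samples. By Lemma A.2, the two transcript laws are within $1/2$ in total variation. The two expectations of $\Lambda_i(\hat x/\rho,\gamma_i)$ therefore sum to at least $c_\kappa/2$.

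Averaging over $\gamma$ and $i$ gives $\mathbb E\|\nabla F(\hat x)\|^2\ge\beta^2\rho^2c_\kappa/4$. Choose $\rho=\varepsilon\sqrt{8/c_\kappa}/\beta$. The right side is then $2\varepsilon^2$, and the bound on $N$ is $\Theta(d^2\varepsilon^{-4})$. ∎

### A.9 Proof of Lemma 7

Induction in (7) gives $Q_\nu\in[-6,0]$ and $G_\nu\in[-a_j,0]$ at height $j$, because
$$a_{j-1}+12\cdot2^j+b_j=2a_{j-1}+18\cdot2^j+6\le a_j.$$
A feature of level $j$ has gradient $O(w_j^{-1})$ and Hessian $O(w_j^{-2})$, independently of $n$.

Write $G_\nu=(1-\vartheta_\nu)G_{\nu0}+\vartheta_\nu G_{\nu1}+E_\nu$. The term $E_\nu$ involves four features of levels $j$ and $j-1$, with coefficients $O(j2^j)$. Let $g_j$ and $H_j$ be the suprema of $\|\nabla G_\nu\|$ and $\|\nabla^2G_\nu\|$ at height $j$. The product rule gives
$$g_j\le g_{j-1}+O(a_{j-1}/w_j+jw_j),\qquad H_j\le H_{j-1}+O(g_{j-1}/w_j+a_{j-1}/w_j^2+j).$$
The leading coefficients equal one because the children enter through a convex combination. Hence $g_j=O(jw_j)$ and $H_j=O(j^2)$.

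The same recursions for $Q_\nu$ have summable increments $O(w_j^{-1})$, so $\nabla Q$ and $\nabla^2Q$ are $O(1)$. Moreover, $|\tau^{(i)}|=O(w_m^{1-i})$ for $0\le i\le3$. Finally, $h$ is $O(m)$-smooth and $O(mw_m)$-Lipschitz, and $h\ge h(0)=0$. The claims now follow from the product rule for $\psi$ and $F_0$. ∎

### A.10 Proof of Lemma 8

**Points with a large coordinate.** Fix a block of level $j$, with component $y$. At nodes of height at least $j+2$, the block gradient $\nabla_yG_\nu$ is a convex combination of those of the children. Section A.9 therefore gives $\|\nabla_y(F_0-h)\|=O(mw_j)$. If $\|y\|\ge2w_j$, then $\|\nabla_yh\|=C_1mw_j$, and so $\|\nabla F_0\|\ge1$ for large $C_1$.

Next,
$$\partial_t(F_0-h)=\tau''(t)G-Q\sin t.$$
Its magnitude is at most 6 when $|t|\le2w_m$, and is always $O(mw_m)$. On the other hand, $|\partial_th|\ge2C_1m$ for $|t|\ge1$, and $|\partial_th|\ge C_1mw_m$ for $|t|\ge2w_m$. So $\|\nabla F_0\|\ge1$ whenever $|t|\ge1$.

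**The remaining points.** Now every feature is locally linear, $\tau'(t)=1$, and $\cos t\in[1/2,1]$. Regard $R_\nu=G_\nu+Q_\nu\cos t$ as a function of the features, with $t$ fixed.

The first bracket in (7), plus $Q_{\nu0}\cos t$, is at least $-b_j$. The second bracket, plus $Q_{\nu1}\cos t$, is at most $-b_j$. Increasing $\vartheta_\nu$ therefore cannot increase $R_\nu$. Every other occurrence of a feature also contributes a nonpositive partial derivative.

Walk down from the root, maintaining $o_\nu<3/5$. At an internal node of height $j$, proceed as follows.

- If $s_\nu\le2/5$ and $o_{\nu0}<3/5$, move to $\nu0$.
- If $s_\nu\ge3/5$ and $o_{\nu1}<3/5$, move to $\nu1$.
- If $s_\nu\ge3/5$ and $o_{\nu1}\ge3/5$, select $o_\nu$. Here $\partial R_\nu/\partial o_\nu=-2^j$.
- Otherwise, select $s_\nu$. Either $2/5<s_\nu<3/5$ and $S_1(s_\nu)=1$, or $s_\nu\le2/5$ and $S_2(o_{\nu0})=1$. In both cases $\partial R_\nu/\partial s_\nu\le-2^j$.

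At a leaf, select $o_\nu$, for which $\partial R_\nu/\partial o_\nu\le-1/2$. The selected feature is always below $3/5$.

Every proper ancestor of the final node puts weight one on the branch that we followed. So the partial derivative of $G+Q\cos t$ in the selected feature is at most $-2^j/2$. Any other feature in the same block belongs to a branch of weight zero, and its partial derivative vanishes.

Let $u$ be the selected key and $y$ the component in its block. Then
$$\nabla_yF_0=-A_1u+A_2\,y/\|y\|,\qquad A_1\ge\frac{2^j}{2w_j}\ge\frac12,\quad A_2\ge0,$$
where the second term is absent if $\|y\|\le w_j$. If $\|y\|>w_j$, then $\langle u,y/\|y\|\rangle<3/5$. In either case,
$$\|\nabla_yF_0\|^2\ge\min_{A\ge0}\big(A_1^2-\tfrac65A_1A+A^2\big)=\tfrac{16}{25}A_1^2\ge\tfrac4{25}.\qquad∎$$

### A.11 Proof of Lemma 9

Work on the open set where no key of index at least $i$ is hit. There $S_1$ and $S_2$ vanish on all these features, as they do at zero. Such a feature can therefore matter only through a linear factor $s_\nu+3$ or $o_\nu+3$.

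Consider a feature of index $l>i$. Each of its linear factors is multiplied by $S_1$ or $S_2$ of feature $l$ or $l-1$. For internal nodes, this is visible in (7). A leaf other than the first is the leftmost leaf in the subtree of some $\nu1$. Its key directly follows the switch key of $\nu$, and its weight in $Q$ contains the factor $S_2(s_\nu)$. So all these terms vanish.

Let $o_i$ be feature $i$. Let $\Pi_i$ be the product of the weights $\vartheta_\nu$ or $1-\vartheta_\nu$ along the path to its leaf. We have shown that
$$\psi-\psi^{(i)}=-\Pi_i\,o_i\sin t.$$
Since $0\le\Pi_i\le1$ and $\|\nabla\Pi_i\|\le\sum_jO(w_j^{-1})=O(1)$, the first claim follows. If key $i-1$ is not hit either, $\Pi_i$ vanishes near $x$, which gives the second. ∎

### A.12 Proof of Theorem 3

**Parameters.** For a small constant $c_*>0$, let $m$ be the largest integer with $m^42^m\le c_*^2\varepsilon^{-2}$. Then $m=\Theta(\log(1/\varepsilon))$ and $2^m=\Theta(\varepsilon^{-2}m^{-4})$. Set
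$$\beta=c_*/m^2,\qquad \rho=5\varepsilon/\beta,\qquad \omega\sim\mathcal N(0,\varsigma^2I),\qquad \varsigma^2=k\sigma^2/d.$$
Assumption 1 holds. By Lemma 7, each left side in (6) is at most an absolute constant times $c_*$, so (6) holds. By Lemma 8, $\|\nabla F(x)\|\ge2\varepsilon$ unless $x/\rho$ hits the last key.

Draw all keys independently and uniformly. There are fewer than $3\cdot2^m$ of them. Put
$$s=C_2\beta\rho^2=\Theta(m^2\varepsilon^2),\qquad N_0=\Big\lfloor\frac{n\varsigma^2}{900s^2}\Big\rfloor=\Theta(k\varepsilon^{-4}m^{-5}).$$

**Phases.** Consider a method with fewer than $2^mN_0$ samples. Count its output as a final query, and add dummy queries to obtain $2^m$ phases of $N_0$ queries each. Let $i_1<\dots<i_{2^m}$ be the indices of the leaves' keys.

Call a query $x$ in phase $l$ *early* if $x/\rho$ hits a key of index at least $i_l$. Let $\mathcal E_l$ be the event that the first early query occurs in phase $l$. If no query is early, then $\|\nabla F(\hat x)\|\ge2\varepsilon$.

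Fix $l$, and consider three joint laws of the keys and the transcript.

- Under $\mathbb P$, all queries are answered using $\psi$.
- Under $\mathbb Q$, all queries are answered using $\psi^{(i_l)}$.
- Under $\mathbb P'$, the non-early queries of phase $l$ use $\psi$, and all other queries use $\psi^{(i_l)}$.

A non-early query of an earlier phase hits no key of index at least $i_l-1$. By Lemma 9, the oracles of $\mathbb P$ and $\mathbb P'$ thus agree on all non-early queries in phases $1,\dots,l$. Couple the two runs by using the same keys, seed and noise. Through phase $l$, they make the same queries up to and including the first early one. Hence $\mathbb P(\mathcal E_l)=\mathbb P'(\mathcal E_l)$.

Under $\mathbb Q$, the transcript is independent of the keys of index at least $i_l$. Each feature is the inner product of its key with a vector of norm at most 3. Lemma A.1 and a union bound give
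$$\mathbb Q(\mathcal E_l)\le3\cdot2^mN_0\,e^{-n/450}.$$

For fixed keys, the means under $\mathbb P'$ and $\mathbb Q$ differ only in phase $l$, and by Lemma 9 they differ by at most $s$. Lemma A.2, averaged over the keys, gives $\mathbb E_{\mathbb Q}[(d\mathbb P'/d\mathbb Q)^2]\le e^{n/900}$. By the Cauchy–Schwarz inequality,
$$\sum_l\mathbb P(\mathcal E_l)\le2^m\sqrt{3\cdot2^mN_0}\;e^{-n/1800}.$$

Since $2^m\le\varepsilon^{-2}$ and $N_0=O(n\varepsilon^{-4})$, this is at most $1/2$ once $n$ exceeds a sufficiently large multiple of $\log(1/\varepsilon)$. The condition $d\ge C\log^2(1/\varepsilon)$ ensures that it does.

Consequently, $\mathbb E\|\nabla F(\hat x)\|^2\ge2\varepsilon^2$ for some fixed choice of keys. Therefore
$$N^*(d,k,\varepsilon)\ge2^mN_0=\Omega(k\varepsilon^{-6}m^{-9}).\qquad∎$$
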